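\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ee}{\mathbf{E}_\epsilon}
\newcommand{\Pe}{\mathbf{P}_\epsilon}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\boldsymbol{\epsilon}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DP}{\tau_{DP}}
\newcommand{\SDP}{\tau_{SDP}}

\title{A short proof of the oracle inequalities for the kernelized discrepancy principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

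\begin{abstract}
Celisse and Wahl proved oracle inequalities for kernelized spectral filter algorithms stopped by the discrepancy principle or by its smoothed version, in fixed and in random design. We give a short, self-contained proof of all six of their theorems. It starts from a deterministic inequality which bounds the distance from the stopped estimator to any other iterate by the discrepancy of that iterate. Such a bound was known for unsmoothed residuals and the empirical norm. A one-line identity strengthens it by exactly the factor needed to remove the smoothing, or to pass to the prediction norm. Neither a balancing time nor a deviation inequality for the stopping rule is then required, and several hypotheses can be dropped.
\end{abstract}

\section{Introduction}

\subsection{State-of-the-art}

An iterative regression algorithm has to be stopped before it fits the noise. For kernel methods, there are rules depending on the sample size and the smoothness \cite{YRC}, and rules depending on the design \cite{RWY}. The discrepancy principle (DP) also uses the responses: it stops when the squared residual reaches the noise level. In statistical inverse problems it was analyzed by Blanchard, Hoffmann and Rei\ss{} \cite{BHR}. Smoothed versions (SDP), which reduce the fluctuations of the residual, were studied in \cite{BM,St1}.

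\medskip

Celisse and Wahl \cite{CW} developed this theory for spectral filters in a reproducing kernel Hilbert space. They introduce a time at which bias and variance balance, and prove deviation inequalities on each side of it for the stopping rule, the stopped bias and the stopped variance. Further steps relate the smoothed quantities to the unsmoothed ones. To reach the random design, they combine a change of norm with concentration inequalities for the empirical effective dimension and for the tail sums of the empirical eigenvalues. Nguyen and M\"ucke \cite{NM} recently obtained a wider range of adaptation with a different, multi-scale rule.

\medskip

The argument closest to ours is the proof of Proposition~2.1 in \cite{BHR}. It uses $(x-y)^2\le|x^2-y^2|$, for $x,y\ge0$, to bound the squared empirical distance between two iterates by the difference of their squared residuals. This comparison has since been applied to kernel methods \cite[Theorem~3.1]{AC}, boosting \cite{St2} and general regularization flows \cite[Lemma~3.9]{MRe}. It essentially suffices for the DP in fixed design, and we claim no novelty in that case. As it stands, however, it gives no control of the prediction norm, and for the SDP it only controls a smoothed norm.

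\subsection{Contributions}

Let $g_t$ be the filter, with $0\le g_t\le Bt$, let $r_t(\lambda)=1-\lambda g_t(\lambda)\in[0,1]$, and let $T$ be the largest permitted time. Our starting point is the identity $g_t-g_{t'}=g_tr_{t'}-g_{t'}r_t$. For $t,t'\le T$ it gives
\[
\Big(1+\frac1{\lambda T}\Big)\big(r_t(\lambda)-r_{t'}(\lambda)\big)^2\le(1+B)\,\big|r_t^2(\lambda)-r_{t'}^2(\lambda)\big|.
\]
The gain over \cite{BHR} is the factor $1+1/(\lambda T)$. For the DP, it supplies the Hilbert norm required by the change of norm. For the SDP, it cancels the smoothing weight. In both cases the residual has to be examined at one fixed time only, and that time is arbitrary.

Several theorems of \cite{CW} are presented as main results, so we prove all six, with the numbering of the arXiv version of April 2020. Of the steps described above, only the change of norm is kept. The outside tools are the four standard inequalities in the appendix; versions of all four are also used in \cite{CW}. The argument gives slightly more than the original statements.
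\begin{itemize}
\item Theorem~\ref{thm2} needs no source condition and no condition on the empirical covariance operator beyond \eqref{EV}. Two remainder terms disappear.
\item Theorems~\ref{thm3} and~\ref{thm4} do not require a bounded regression function. They are proved for every admissible filter, whereas the proof in \cite{CW} is written out for Tikhonov regularization.
\item Theorem~\ref{thm6} does not require the effective rank assumption.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:fixed} and~\ref{sec:random} state the results in fixed and random design, and Sections~\ref{sec:pfixed} and~\ref{sec:prandom} prove them. The appendix states the quoted inequalities.

\section{Spectral filters and discrepancy principle}\label{sec:setting}

\subsection{Regression model and reproducing kernel}

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ has law $\rho$ on $\mathcal X\subseteq\mathbb R^d$ and
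\[
Y=f(X)+\epsilon,\qquad \E(\epsilon|X)=0,\qquad \E(\epsilon^2|X)=\sigma^2>0 .
\]
Let $\cH$ be the (separable) reproducing kernel Hilbert space of a continuous positive kernel $k$, and put $k_x=k(x,\cdot)$. \emph{The following two assumptions are in force throughout:}
\begin{align}
&p^{-1/2}\big(\E(|\epsilon|^p|X)\big)^{1/p}\le A\sigma\quad\text{for all }p\ge1,\tag{\textbf{SubGN}}\label{SubGN}\\
&\|k_X\|_\cH\le M\quad\text{almost surely}.\tag{\textbf{BdK}}\label{BdK}
\end{align}
We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$ and equip $\mathbb R^n$ with $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$. The vectors $\Y,\f,\e$ have entries $Y_i,f(X_i),\epsilon_i$. With the inclusion $S_\rho:\cH\to L^2(\rho)$ and the sampling operator $S_nh=(h(X_i))_{i\le n}$, set
\[
L_\rho=S_\rho S_\rho^*,\quad \Sigma=S_\rho^*S_\rho=\E\,k_X\otimes k_X,\quad K_n=S_nS_n^*,\quad \Sigma_n=S_n^*S_n=\frac1n\sum_{i=1}^nk_{X_i}\otimes k_{X_i}.
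\]
Each of these operators has trace at most $M^2$. Let $(\lambda_j)$ be the eigenvalues of $\Sigma$, and $(\hat\lambda_j)$ those of $K_n$ (equivalently, of $\Sigma_n$), in non-increasing order and extended by zeros. Let $\hat v_1,\dots,\hat v_n$ be a corresponding orthonormal eigenbasis of $K_n$. The effective dimensions are
\[
\cN(t)=\sum_j\frac{t\lambda_j}{1+t\lambda_j},\qquad \cN_n(t)=\sum_j\frac{t\hat\lambda_j}{1+t\hat\lambda_j}.
\]
Both are non-decreasing and concave, and vanish at $0$. Smoothness is measured by the source condition with parameters $r\ge0$ and $R>0$:
\begin{equation}
f=L_\rho^rf_0\quad\text{with}\quad\|f_0\|_\rho\le R.\tag{\textbf{SC}}\label{SC}
\end{equation}
The \emph{outer case} is $r<1/2$ and the \emph{inner case} is $s=r-1/2\ge0$. In the inner case, the polar decomposition of $S_\rho$ identifies $f$ with an element $\Sigma^sh_0$ of $\cH$, where $\|h_0\|_\cH\le R$.

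\subsection{Spectral filter learning algorithms}

\begin{definition}[Regularizer]
A regularizer is a family $(g_t)_{t\ge0}$ of functions on $(0,M^2]$ such that $\lambda g_t(\lambda)$ is non-decreasing in both variables, is continuous in $t$ and tends to $1$ as $t\to\infty$, and such that
\[
0\le\lambda g_t(\lambda)\le1,\qquad g_t(\lambda)\le Bt .
\]
We put $g_t(0)=0$ and $r_t(\lambda)=1-\lambda g_t(\lambda)$. Values at $t=\infty$ are defined as limits.
\end{definition}

The estimators and their fitted values are
\[
\hat f^{(t)}=g_t(\Sigma_n)S_n^*\Y,\qquad S_n\hat f^{(t)}=P_t\Y,\qquad P_t=K_ng_t(K_n).
\]
The matrices $P_t$ commute, increase with $t$, and lie between $0$ and $I$. The definition gives directly, for $t>0$ and $x\in\mathbb R^n$,
\begin{gather}
(\lambda+1/t)g_t(\lambda)\le1+B,\qquad\text{hence}\qquad \tr P_t\le(1+B)\cN_n(t),\label{eq:filter}\\
\|g_t(\Sigma_n)S_n^*x\|_\cH^2=\langle K_ng_t^2(K_n)x,x\rangle_n\le Bt\,\langle P_tx,x\rangle_n.\label{eq:Hnorm}
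\end{gather}
Some statements require one of the following bounds, for all $\lambda$ and $t$ and with positive constants $b,q,Q$:
\begin{align}
\lambda g_t(\lambda)&\ge b(1\wedge\lambda t),\tag{\textbf{LFL}}\label{LFL}\\
r_t(\lambda)&\le Q(\lambda t)^{-q}.\tag{\textbf{QuErr}}\label{Qu}
\end{align}
Considering $\lambda t\le1$ and $\lambda t>1$ separately, we see that \eqref{Qu} with $q\ge r$ implies
\begin{equation}\label{eq:qual}
r_t(\lambda)\le2^r(Q\vee1)(1+t\lambda)^{-r}.
\end{equation}

\subsection{Early stopping rules}

Let $T\in(0,\infty]$ be the emergency stop. Given a weight $w:[0,M^2]\to[0,1]$, put $W=w(K_n)$ and
\begin{equation}\label{eq:tau}
D(t)=\|W^{1/2}(I-P_t)\Y\|_n^2-\frac{\sigma^2}n\tr W,\qquad \tau=\inf\{t\ge0:D(t)\le0\}\wedge T .
\end{equation}
The discrepancy $D$ is continuous and non-increasing on $[0,\infty]$.

\begin{definition}[DP and SDP]
The rule $\DP$ is \eqref{eq:tau} with $w=1$. The rule $\SDP$ is \eqref{eq:tau} with $w(\lambda)=\lambda\tilde g_T(\lambda)$, where $\tilde g$ is any regularizer satisfying \eqref{LFL}, for example $\tilde g_T(\lambda)=(\lambda+1/T)^{-1}$.
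\end{definition}

\subsection{Further notation}

Probability and expectation given $X_1,\dots,X_n$ are denoted by $\Pe$ and $\Ee$, and $\preceq$ is the order on self-adjoint operators. The same letters $B,b$ serve for $g$ and $\tilde g$. In fixed design, constants $C$ depend only on $A,B,b$, and on $E$ where it is assumed. In random design they may also depend on $Q,R,M,r,\sigma^2$ and on those of $c,\mu,M_\mu,L,\alpha,E'$ that occur in the statement.

\section{DP, SDP and oracle inequalities: Fixed-design}\label{sec:fixed}

In this section $f$ is arbitrary, and $T\in(0,\infty]$ may depend on the design. (For $T=0$ there is nothing to prove.) The first bound involves the proxy risk
\[
m_t=\|(I-P_t)\f\|_n^2+\frac{\sigma^2}n\tr P_t .
\]

\begin{proposition}\label{prop}
Let $(\tau,d_n)$ be either $(\DP,n)$ or $(\SDP,\cN_n(T))$. For every $u\ge1$, with $\Pe$-probability at least $1-e^{-u}$,
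\[
\|\f-P_\tau\Y\|_n^2\le C\Big(\min_{0\le t\le T}m_t+\sigma^2\frac{\sqrt{ud_n}+u}n\Big).
\]
\end{proposition}

The proxy risk can be replaced by the true risk under the condition
\begin{equation}
\sum_{j>\ell}\hat\lambda_j\le E(\ell\vee1)\hat\lambda_{\ell+1}\quad\text{for $\ell=0$ and for all $\ell\ge1$ with $\hat\lambda_\ell T\ge1$}.\tag{\textbf{EVBound}}\label{EV}
\end{equation}

\begin{thm}\label{thm1}
Assume \eqref{EV}, and \eqref{LFL} for $g$. For every $u\ge1$, with $\Pe$-probability at least $1-e^{-u}$,
\[
\|\f-P_{\DP}\Y\|_n^2\le C\Big(\min_{0\le t\le T}\Ee\|\f-P_t\Y\|_n^2+\frac{\sigma^2\sqrt u}{\sqrt n}+\frac{\sigma^2u}n\Big).
\]
\end{thm}

\begin{thm}\label{thm2}
Under the same assumptions, for every $u\ge1$, with $\Pe$-probability at least $1-e^{-u}$,
\[
\|\f-P_{\SDP}\Y\|_n^2\le C\Big(\min_{0\le t\le T}\Ee\|\f-P_t\Y\|_n^2+\frac{\sigma^2\sqrt{u\cN_n(T)}}n+\frac{\sigma^2u}n\Big).
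\]
\end{thm}

\section{The random design framework}\label{sec:random}

\emph{Here and in Section~\ref{sec:prandom} we assume $n\ge2$, \eqref{SC}, and \eqref{Qu} with $q\ge r$.} Condition \eqref{LFL} is not imposed on $g$. The permitted size of $T$ depends on an exponent $\mu\in(0,1]$ for which
\begin{equation}
\|\Sigma^{(\mu-1)/2}k_X\|_\cH\le M_\mu\quad\text{almost surely}.\tag{\textbf{Emb}}\label{Emb}
\end{equation}
Except in Theorem~\ref{thm4}, we take $\mu=1$ and $M_1=M$, so that this is just \eqref{BdK}. Fix any $c>0$ with $20(2+1/\mu)M_\mu^2c^\mu\le1$, and put
\[
T_*=c\,(n/\log n)^{1/\mu}.
\]

\subsection{DP performance: Outer case}

\begin{thm}\label{thm3}
If $r<1/2$ and $T=cn/\log n$, then
\begin{equation}\label{eq:outer}
\E\|f-\hat f^{(\DP)}\|_\rho^2\le C\Big(\min_{0<t\le T}\Big\{t^{-2r}+\frac{\cN(t)}n\Big\}+\frac1{\sqrt n}\Big).
\end{equation}
\end{thm}

\begin{thm}\label{thm4}
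If $r<1/2$, \eqref{Emb} holds and $T=c(n/\log n)^{1/\mu}$, then \eqref{eq:outer} holds. If also $\lambda_j\le Lj^{-\alpha}$ for all $j$, with $\alpha>1$, then $\cN(t)$ may be replaced by $t^{1/\alpha}$.
\end{thm}

The statement in \cite{CW} nominally allows $\mu=0$, but its emergency stop is defined only for $\mu>0$. A minimum that is not attained is read as an infimum.

\subsection{SDP performance: Inner case}

For a deterministic emergency stop we use the effective rank condition
\begin{equation}
\sum_{j>\ell}\lambda_j\le E'(\ell\vee1)\lambda_{\ell+1}\quad\text{for all }\ell\ge0.\tag{\textbf{EffRank}}\label{ER}
\end{equation}

\begin{thm}\label{thm5}
If $r\ge1/2$, \eqref{ER} holds and $0<T\le cn/\log n$ is deterministic, then
\[
\E\|f-\hat f^{(\SDP)}\|_\rho^2\le C\Big(\min_{0<t\le T}\Big\{t^{-2r}+\frac{\cN(t)}n\Big\}+\frac{\sqrt{\cN(T)}}n\Big).
\]
\end{thm}

\begin{thm}\label{thm6}
Let $\hat T$ solve $\hat T\cN_n(\hat T)=n$, with $\hat T=\infty$ if there is no solution. If $r\ge1/2$ and $T=\hat T\wedge(cn/\log n)$, then
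\[
\E\|f-\hat f^{(\SDP)}\|_\rho^2\le C\bigg(\min_{t>0}\Big\{t^{-2r}+\frac{\cN(t)}n\Big\}+\sqrt{\frac1n\min_{t>0}\Big\{\frac1t+\frac{\cN(t)}n\Big\}}+\frac{\log n}n\bigg).
\]
\end{thm}

\section{Proofs for fixed-design results}\label{sec:pfixed}

\subsection{A unified framework}

The next two lemmas hold for every weight $w$. The first is deterministic. After it, nothing further about $\tau$ is used except $\tau\le T$.

\begin{lemma}[Comparison]\label{lem:comp}
For every $t\in[0,T]$, the difference $\delta=\hat f^{(\tau)}-\hat f^{(t)}$ satisfies
\[
\big\langle w(\Sigma_n)(\Sigma_n+1/T)\delta,\delta\big\rangle_\cH\le(1+B)|D(t)|.
\]
\end{lemma}

\begin{proof}
By $g_\tau-g_t=g_\tau r_t-g_tr_\tau$ and \eqref{eq:filter}, we have $(\lambda+1/T)|g_\tau-g_t|\le(1+B)(r_t+r_\tau)$ at every $\lambda$. Multiplying by $\lambda|g_\tau-g_t|=|r_t-r_\tau|$ gives
\[
(\lambda+1/T)\,\lambda\,(g_\tau-g_t)^2\le(1+B)|r_t^2-r_\tau^2|.
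\]
Evaluate this at $\hat\lambda_j$, multiply by $w(\hat\lambda_j)\langle\Y,\hat v_j\rangle_n^2$ and sum over $j$. The left side becomes the quadratic form in the statement. The right side becomes $(1+B)|D(t)-D(\tau)|$, because the differences $r_t^2-r_\tau^2$ all have the same sign. If $t<\tau$, then $D(t)\ge D(\tau)\ge0$. If $t>\tau$, then $\tau<T$ and $D(t)\le D(\tau)\le0$. In both cases $|D(t)-D(\tau)|\le|D(t)|$.
\end{proof}

\begin{lemma}[One fixed time]\label{lem:one}
Let $t$ depend on the design only. For $u\ge1$, with $\Pe$-probability at least $1-e^{-u}$,
\[
|D(t)|+\|\f-P_t\Y\|_n^2\le C\Big(m_t+\sigma^2\frac{\sqrt{u\tr W}+u}n\Big).
\]
\end{lemma}

\begin{proof}
With $G=W(I-P_t)^2$,
\[
D(t)=\langle G\f,\f\rangle_n-\frac{\sigma^2}n\tr(W-G)+2\langle G\f,\e\rangle_n+\Big(\langle G\e,\e\rangle_n-\frac{\sigma^2}n\tr G\Big).
\]
We have $\|G\f\|_n^2\le\langle G\f,\f\rangle_n\le m_t$ and $0\preceq W-G\preceq2P_t$. So the first two terms are at most $m_t$ and $2m_t$ in absolute value. By Lemma~\ref{lem:HW}, outside an event of probability $6e^{-u}$, the other two are at most $C\sigma\sqrt{m_tu/n}\le C(m_t+\sigma^2u/n)$ and $C\sigma^2(\sqrt{u\tr W}+u)/n$ in absolute value, and moreover
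\[
\|\f-P_t\Y\|_n^2\le2\|(I-P_t)\f\|_n^2+2\langle P_t\e,\e\rangle_n\le C(m_t+\sigma^2u/n).
\]
Finally replace $u$ by $3u$, noting that $6e^{-3u}\le e^{-u}$.
\end{proof}

\subsection{Proofs of oracle inequalities (fixed-design)}

\begin{proof}[Proof of Proposition~\ref{prop}]
For the DP, $w(\lambda)(\lambda+1/T)\ge\lambda$ and $\tr W=n$. For the SDP, \eqref{LFL} and \eqref{eq:filter} give $w(\lambda)(\lambda+1/T)\ge b\lambda$ and $\tr W\le(1+B)\cN_n(T)$. In both cases Lemma~\ref{lem:comp} yields $\|P_\tau\Y-P_t\Y\|_n^2\le C|D(t)|$. Apply Lemma~\ref{lem:one} at a minimizer of $m_t$ and use the triangle inequality.
\end{proof}

We recall the counting argument of \cite[Lemma~2]{CW}. Let $x_1\ge x_2\ge\dots\ge0$ and $\ell=\#\{j:tx_j\ge1\}$. Since $tx_{\ell+1}<1$,
\begin{equation}\label{eq:count}
\sum_{j>\ell}x_j\le E(\ell\vee1)x_{\ell+1}\quad\Longrightarrow\quad\sum_j\frac{tx_j}{1+tx_j}\le\ell+t\sum_{j>\ell}x_j\le(1+E)(\ell+1).
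\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
For finite $t\le T$, let $\ell=\#\{j:t\hat\lambda_j\ge1\}$. Then $\tr P_t\le C(\ell+1)$ by \eqref{eq:filter} and \eqref{eq:count}, while $\tr P_t^2\ge b^2\ell$ by \eqref{LFL}. As $\Ee\|\f-P_t\Y\|_n^2=\|(I-P_t)\f\|_n^2+\sigma^2\tr(P_t^2)/n$, we obtain $m_t\le C(\Ee\|\f-P_t\Y\|_n^2+\sigma^2/n)$. If $T=\infty$, this extends to $t=\infty$ by continuity. Insert it into Proposition~\ref{prop}.
\end{proof}

Integrating the tails shows that the bounds of Proposition~\ref{prop} and Lemma~\ref{lem:one} also hold in $\Ee$-expectation, with $u=1$. They are used in that form below.

\section{Proofs for random design results}\label{sec:prandom}

\subsection{Change of norm argument}

We use a one-sided version of the event considered in \cite{CW}:
\[
\cE=\{\Sigma+1/T_*\preceq4(\Sigma_n+1/T_*)\}.
\]
Adding a multiple of the identity shows that, on $\cE$,
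\begin{equation}\label{eq:order}
\Sigma+1/t\preceq4(\Sigma_n+1/t)\qquad\text{for all }0<t\le T_* .
\end{equation}
Put $\varphi_i=(\Sigma+1/T_*)^{-1/2}k_{X_i}$ and $J=\E\,\varphi_1\otimes\varphi_1=\Sigma(\Sigma+1/T_*)^{-1}$. From \eqref{Emb}, the bound $\lambda^{1-\mu}/(\lambda+1/T_*)\le T_*^\mu$ and the choice of $c$, we get
\begin{equation}\label{eq:phi}
J\preceq I,\qquad\tr J=\cN(T_*),\qquad\|\varphi_i\|_\cH^2\le\kappa:=\frac n{20(2+1/\mu)\log n}\le\frac n{40}.
\end{equation}
By the next lemma, it suffices to bound every risk on $\cE$.

\begin{lemma}\label{lem:bad}
Every data-dependent $\tau\le T_*$ satisfies $\E\,\1_{\cE^c}\|f-\hat f^{(\tau)}\|_\rho^2\le C/n$.
\end{lemma}

\begin{proof}
The operators $\zeta_i=J-\varphi_i\otimes\varphi_i$ satisfy $\|\zeta_i\|_{\rm op}\le\kappa$ and $\E\zeta_i^2\preceq\kappa J$, and $\tr J\le n$. Apply Lemma~\ref{lem:Bern} to the first $p=n-1\ge n/2$ of them, with $u=1/2$. The event $\mathcal F=\{\|p^{-1}\sum_{i\le p}\zeta_i\|_{\rm op}\le1/2\}$ then satisfies
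\[
\mathbb P(\mathcal F^c)\le14n\,e^{-n/(20\kappa)}=14n^{-1-1/\mu}.
\]
On $\mathcal F$ we have $\Sigma+1/T_*\preceq2(\Sigma_{n-1}+1/T_*)$. Since $\Sigma_{n-1}\preceq2\Sigma_n$, it follows that $\mathcal F\subseteq\cE$. Now $\cE$ is symmetric in the observations and $\mathcal F$ is independent of $Y_n$, so
\[
\E\,\1_{\cE^c}\|\Y\|_n^2=\E\,\1_{\cE^c}Y_n^2\le\mathbb P(\mathcal F^c)(\|f\|_\rho^2+\sigma^2).
\]
To conclude, use $\|f\|_\rho\le M^{2r}R$ and, by \eqref{eq:Hnorm}, $\|\hat f^{(\tau)}\|_\rho^2\le M^2BT_*\|\Y\|_n^2\le Cn^{1/\mu}\|\Y\|_n^2$.
\end{proof}

\subsection{Bounds for the variance and bias parts}

For the variance we use the known inequality (see, e.g., \cite[proof of Lemma~2]{MRo})
\begin{equation}\label{eq:jensen}
\E\cN_n(t)\le\cN(t).
\end{equation}
Indeed, $\psi(x)=tx/(1+tx)$ is concave, so $\E\langle\psi(\Sigma_n)h,h\rangle_\cH\le\psi(\langle\Sigma h,h\rangle_\cH)$ for each unit vector $h$. Summing over an eigenbasis of $\Sigma$ gives \eqref{eq:jensen}.

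For the bias we use two classical devices: the variational formula for ridge regression (cf.\ \cite[Lemma~4]{MRo}) and the Lipschitz bound in Hilbert--Schmidt norm (cf.\ \cite{BPR}). Put $\eta_n=\|\Sigma_n-\Sigma\|_{\rm HS}$. By independence, $\E\eta_n^2\le M^4/n$.

\begin{lemma}\label{lem:bias}
\emph{(i)} Let $r<1/2$ and $t>0$. Then $\E\|(I-P_t)\f\|_n^2\le Ct^{-2r}$, and some deterministic $h_t\in\cH$ satisfies $\|f-h_t\|_\rho^2+\|h_t\|_\cH^2/t\le R^2t^{-2r}$.

\emph{(ii)} Let $r\ge1/2$ and $\beta_t=t^{-1}\|(I+t\Sigma_n)^{-s}f\|_\cH^2$. On $\cE$, for all $0<t\le T_*$,
\[
\|(I-P_t)\f\|_n^2\le C\beta_t\qquad\text{and}\qquad\beta_t\le C(t^{-2r}+\eta_n^2).
\]
\end{lemma}

\begin{proof}
(i) For a bounded operator $S$ between Hilbert spaces, completing the square gives
\[
\langle(I+tSS^*)^{-1}y,y\rangle=\min_h\big\{\|y-Sh\|^2+\|h\|^2/t\big\}.
\]
For $S=S_\rho$ and $y=f$, the left side is at most $\|(I+tL_\rho)^{-r}f\|_\rho^2\le R^2t^{-2r}$. This provides $h_t$. Taking $S=S_n$ and $y=\f$, and using $\E\min\le\min\E$, we obtain the case $\theta=1$ of
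\[
\E\langle(I+tK_n)^{-\theta}\f,\f\rangle_n\le\langle(I+tL_\rho)^{-\theta}f,f\rangle_\rho,\qquad t>0,\quad0\le\theta\le1.
\]
The case $\theta=0$ is trivial. The remaining cases follow from $\theta=1$ by the standard formula
\[
(1+t\lambda)^{-\theta}=\frac{\sin\pi\theta}\pi\int_0^\infty\Big(1+\frac{t\lambda}{1+v}\Big)^{-1}\frac{dv}{v^\theta(1+v)}.
\]
Take $\theta=2r$ and use \eqref{eq:qual}.

(ii) By \eqref{eq:qual}, $\lambda r_t^2(\lambda)\le Ct^{-1}(1+t\lambda)^{-2s}$, which gives the first bound. For the second, write $f=\phi(\Sigma)h$ with $\phi(x)=(x+1/t)^s$ and $\|h\|_\cH\le R$. If $s\le1/2$, then \eqref{eq:order} and Lemma~\ref{lem:LH} give
\[
\beta_t=t^{-2r}\langle(\Sigma_n+1/t)^{-2s}f,f\rangle_\cH\le4R^2t^{-2r}.
\]
Let $s>1/2$. For $t\le1$ we have $\beta_t\le\|f\|_\cH^2/t\le Ct^{-2r}$. For $t\ge1$, the function $\phi$ is $C\sqrt t$-Lipschitz on $[0,M^2]$. Comparing matrix entries between an eigenbasis of $\Sigma$ and one of $\Sigma_n$ therefore gives $\|\phi(\Sigma)-\phi(\Sigma_n)\|_{\rm HS}\le C\sqrt t\,\eta_n$. From $f=\phi(\Sigma_n)h+(\phi(\Sigma)-\phi(\Sigma_n))h$ we conclude that $\|(I+t\Sigma_n)^{-s}f\|_\cH\le Rt^{-s}+CR\sqrt t\,\eta_n$.
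\end{proof}

\subsection{Proofs of oracle inequalities (outer case)}

\begin{proof}[Proof of Theorems~\ref{thm3} and~\ref{thm4}]
Here $\tau=\DP$ and $T=T_*$. Fix $t\in(0,T]$, take $h=h_T$ from Lemma~\ref{lem:bias}(i), and write $\|\cdot\|_T^2=\|S_n\cdot\|_n^2+\|\cdot\|_\cH^2/T$. On $\cE$,
\[
\|f-\hat f^{(\tau)}\|_\rho\le\|f-h\|_\rho+2\|h-\hat f^{(t)}\|_T+2\|\hat f^{(t)}-\hat f^{(\tau)}\|_T .
\]
Lemma~\ref{lem:comp} states that $\|\hat f^{(t)}-\hat f^{(\tau)}\|_T^2\le(1+B)|D(t)|$. For the middle term, write
\begin{align*}
S_n(h-\hat f^{(t)})&=(S_nh-\f)+(\f-P_t\Y),\\
h-\hat f^{(t)}&=r_t(\Sigma_n)h+g_t(\Sigma_n)S_n^*(S_nh-\f-\e).
\end{align*}
With \eqref{eq:Hnorm}, these identities give
\[
\|h-\hat f^{(t)}\|_T^2\le C\big(\|\f-S_nh\|_n^2+\|h\|_\cH^2/T+\|\f-P_t\Y\|_n^2+\langle P_t\e,\e\rangle_n\big).
\]
Take expectations, using $\E\|\f-S_nh\|_n^2=\|f-h\|_\rho^2$ and Lemma~\ref{lem:one}. Then
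\[
\E\,\1_\cE\|f-\hat f^{(\tau)}\|_\rho^2\le C(T^{-2r}+\E m_t+n^{-1/2}).
\]
We have $T^{-2r}\le t^{-2r}$, and $\E m_t\le C(t^{-2r}+\cN(t)/n)$ by Lemma~\ref{lem:bias}(i), \eqref{eq:filter} and \eqref{eq:jensen}. Lemma~\ref{lem:bad} now gives \eqref{eq:outer}. If $\lambda_j\le Lj^{-\alpha}$, then $\cN(t)\le\int_0^\infty Lt/(Lt+x^\alpha)\,dx\le Ct^{1/\alpha}$.
\end{proof}

\subsection{Proofs of oracle inequalities (inner case)}

Now $\tau=\SDP$ and $T\le T_*=cn/\log n$. As in \cite{CW}, we separate the small eigenvalues. Let $\Pi=\1_{[0,1/T_*)}(\Sigma_n)$, so that $\Sigma_n+1/T_*\preceq2\Sigma_n+\Pi/T_*$. Since $f-\hat f^{(\tau)}=r_\tau(\Sigma_n)f-g_\tau(\Sigma_n)S_n^*\e$, we have on $\cE$
\[
\|f-\hat f^{(\tau)}\|_\rho^2\le8\big(\|\f-P_\tau\Y\|_n^2+\|\Pi f\|_\cH^2/T_*+V\big),\qquad V=\|\Pi g_\tau(\Sigma_n)S_n^*\e\|_\cH^2/T_* .
\]
Moreover $\|\Pi f\|_\cH^2/T_*\le4^s\beta_{T_*}$. For $t\in(0,T]$, where both $t$ and $T$ may depend on the design, put
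\[
\Gamma_t=t^{-2r}+\frac{\cN_n(t)+\sqrt{\cN_n(T)}+1}n+\eta_n^2 .
\]
Lemma~\ref{lem:bias}(ii), \eqref{eq:filter} and Proposition~\ref{prop} show that, on $\cE$,
\begin{equation}\label{eq:inner}
m_t+\Ee\|\f-P_\tau\Y\|_n^2\le C\Gamma_t,\qquad\Ee\|f-\hat f^{(\tau)}\|_\rho^2\le C\Gamma_t+8\,\Ee V .
\end{equation}
Only $V$ remains to be bounded.

\begin{proof}[Proof of Theorem~\ref{thm5}]
If $\cN(T)<1/2$, then $\lambda_1<1/T$ and $T\tr\Sigma\le2\cN(T)$. The claim then follows from
\[
\E\|f-\hat f^{(\tau)}\|_\rho^2\le\frac2T\big(\|f\|_\cH^2+B^2T^2\,\E\|S_n^*\e\|_\cH^2\big)\le2R^2T^{-2r}+\frac{4B^2\sigma^2\cN(T)}n.
\]
So assume $\cN(T)\ge1/2$, in which case $1/n\le\sqrt{2\cN(T)}/n$. Fix a deterministic $t\in(0,T]$. By \eqref{eq:jensen} and Jensen's inequality,
\[
\E\Gamma_t\le C\Big(t^{-2r}+\frac{\cN(t)+\sqrt{\cN(T)}}n\Big).
\]
In view of \eqref{eq:inner} and Lemma~\ref{lem:bad}, it suffices to show $\E\,\1_\cE V\le C\,\E\Gamma_t$. We bound $V$ by $\cN(\tau)/n$, and then $\cN(\tau)/n$ by the empirical error.

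\smallskip
\emph{Step 1.} On $\cE$ we have $\Pi\preceq2(I+T_*\Sigma_n)^{-1}\preceq8(I+T_*\Sigma)^{-1}$. Since $g_\tau\le B\tau$, this gives
\[
nV\le8B^2(\tau/T_*)^2Z,\qquad Z=\frac1n\Big\|\sum_{i=1}^n\xi_i\Big\|_\cH^2,\qquad\xi_i=\epsilon_i\varphi_i .
\]
The $\xi_i$ are independent and centered, with covariance $\sigma^2J$. Hence $z:=\E Z=\sigma^2\cN(T_*)$, and the variables $\langle\xi_i,\xi_j\rangle_\cH$, $i\le j$, are uncorrelated. By \eqref{SubGN} and \eqref{eq:phi},
\[
\operatorname{Var}Z\le n^{-1}\E\|\xi_1\|_\cH^4+2\sigma^4\tr J^2\le Cz .
\]
Now $Z\le2z+(Z-z)^2/z$, and $(\tau/T_*)\cN(T_*)\le\cN(\tau)$ by concavity. As $\tau\le T_*$, we get
\begin{equation}\label{eq:step1}
n\,\E\,\1_\cE V\le C\big(\E\,\1_\cE\cN(\tau)+1\big).
\end{equation}

\emph{Step 2.} Work on $\cE$. Fix a constant $a>4$ with $2^r(Q\vee1)(a/4)^{-r}\le1/2$, and let $\ell=\#\{j:\tau\lambda_j\ge a\}$. Concavity, \eqref{ER} and \eqref{eq:count} give
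\[
\cN(\tau)\le a\,\cN(\tau/a)\le C(\ell+1).
\]
For $j\le\ell$, \eqref{eq:order} and the min-max principle give $1+\tau\hat\lambda_j\ge a/4$. Thus $\ell\le n$, and $r_\tau(\hat\lambda_j)\le1/2$ for $j\le\ell$ by \eqref{eq:qual}. With $U_j=n\sigma^{-2}\sum_{i\le j}\langle\e,\hat v_i\rangle_n^2$, it follows that
\[
\ell\le2U_\ell+\sum_{j=1}^nj\,\1\{U_j<j/2\},\qquad U_\ell\le4n\sigma^{-2}\|P_\tau\e\|_n^2 .
\]
Lemma~\ref{lem:HW}, applied to a projection of rank $j$, gives $\Pe(U_j<j/2)\le2e^{-j/C}$. The sum therefore has $\Ee$-expectation at most $C$. Next,
\[
\|P_\tau\e\|_n\le\|P_t\e\|_n+\|(I-P_t)\f\|_n+\|\f-P_\tau\Y\|_n .
\]
For $\tau\le t$ this holds by monotonicity, and for $\tau>t$ it follows from monotonicity and $P_\tau\e=(I-P_\tau)\f-(\f-P_\tau\Y)$. The first bound in \eqref{eq:inner} now yields $\Ee\cN(\tau)\le Cn\Gamma_t$ on $\cE$. Inserting this into \eqref{eq:step1} finishes the proof.
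\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm6}]
Here $T\cN_n(T)\le n$, with equality unless $T=T_*$. By \eqref{eq:Hnorm}, $\tau\le T$ and \eqref{eq:filter},
\[
\Ee V\le\frac{BT}{T_*}\,\Ee\langle P_T\e,\e\rangle_n\le C\,\frac{T\cN_n(T)}{nT_*}\le\frac C{T_*}.
\]
Fix deterministic $t,t'>0$. Since $\cN_n(x)\le M^2x$, we have $T\ge c\wedge M^{-1}$, and so $T^{-2r}\le C/T$. If $t>T$, then $1/T\le1/T_*+\cN_n(t)/n$. Also $\cN_n(T)/n\le1/t'+\cN_n(t')/n$, as one sees by considering $T\le t'$ and $T>t'$. Therefore
\[
\Gamma_{t\wedge T}\le C\bigg(t^{-2r}+\frac{\cN_n(t)}n+\sqrt{\frac1n\Big(\frac1{t'}+\frac{\cN_n(t')}n\Big)}+\frac{\log n}n+\eta_n^2\bigg).
\]
Apply \eqref{eq:inner} at $t\wedge T$ and take expectations, using \eqref{eq:jensen}, Jensen's inequality and Lemma~\ref{lem:bad}. Minimizing over $t$ and $t'$ gives the claim.
\end{proof}

\appendix

\section{Concentration inequalities and an operator bound}

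The first lemma combines the Hoeffding and Hanson--Wright inequalities \cite[Theorems~2.6.3 and~6.2.1]{V}, applied conditionally on the design. It uses $\|G\|_{\rm op}\le1$ and $\|G\|_{\rm HS}^2\le\tr G$.

\begin{lemma}\label{lem:HW}
Let $x\in\mathbb R^n$ and the symmetric matrix $0\preceq G\preceq I$ depend on the design only. For $u>0$, each of the bounds
\[
|\langle x,\e\rangle_n|\le C\sigma\|x\|_n\sqrt{\frac un},\qquad\Big|\langle G\e,\e\rangle_n-\frac{\sigma^2}n\tr G\Big|\le C\sigma^2\frac{\sqrt{u\tr G}+u}n
\]
fails with $\Pe$-probability at most $2e^{-u}$. The constant depends only on $A$.
\end{lemma}

The second is a special case of the operator Bernstein inequality; see \cite[Lemma~5]{DFH}, or \cite[(3.9) and Section~3.2]{Mi}.

\begin{lemma}\label{lem:Bern}
Let $\zeta_1,\dots,\zeta_p$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators on a separable Hilbert space. Assume $\|\zeta_1\|_{\rm op}\le\kappa$ almost surely, $\|\E\zeta_1^2\|_{\rm op}\le\kappa$ and $\tr\E\zeta_1^2\le\kappa d_0$. For $u\ge\sqrt{\kappa/p}+\kappa/(3p)$,
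\[
\mathbb P\Big(\Big\|\frac1p\sum_{i=1}^p\zeta_i\Big\|_{\rm op}>u\Big)\le14\,d_0\exp\Big(-\frac{pu^2}{2\kappa(1+u/3)}\Big).
\]
\end{lemma}

The last is the L\"owner--Heinz inequality (see \cite{Pe}), followed by inversion.

\begin{lemma}\label{lem:LH}
If $G_1\preceq G_2$ are bounded, positive and invertible operators, then $G_2^{-\theta}\preceq G_1^{-\theta}$ for $0\le\theta\le1$.
\end{lemma}

\end{document}
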